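\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}

\title{A short proof of the angle-based bound for joint variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deciding which modes of variation are shared by several data blocks is a basic task of integrative analysis. The AJIVE method of Feng, Jiang, Hannig and Marron makes this decision with a lower bound on the singular values of the stacked score bases. Their proof of the bound combines Wedin's $\sin\theta$ theorem with a sequential optimization argument. In this paper we prove it in two paragraphs, without calling on any perturbation theorem. The idea is to apply one loading vector to both the data and the signal, which reduces the comparison of two subspaces to the distance from a point to a line. The proof covers all numbers of blocks and all initial ranks, and it shows that one of the two noise terms in the bound is unnecessary.
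\end{abstract}

\end{frontmatter}

\section{Introduction}

When several types of measurement are made on the same subjects, a natural first question is which patterns of variation they have in common. Lock et al.~\cite{lock} modeled each data block as a sum of joint, individual and noise matrices. Feng, Jiang, Hannig and Marron~\cite{fjhm} gave a fast method for fitting this model, called \emph{Angle-based Joint and Individual Variation Explained} (AJIVE). It replaces each of the $K$ blocks $X_k=A_k+E_k$ by a truncated singular value decomposition (SVD) $\tilde A_k=\tilde U_k\tilde\Sigma_k\tilde V_k^\top$, stacks the matrices $\tilde V_k^\top$ into a matrix $M$, and looks for joint directions among the leading right singular vectors of $M$.

The main result of \cite{fjhm}, Lemma~3 there, supplies the cutoff. It says that the singular values of $M$ belonging to joint components obey
\begin{equation}\label{e:ajive}
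\sigma_{M,i}^2\ \ge\ K-\sum_{k=1}^K\sin^2\theta_k\ \ge\ K-\sum_{k=1}^K(\varepsilon_k\wedge1)^2,
\qquad
\varepsilon_k=\frac{\max(\|E_k\tilde V_k\|,\|E_k^\top\tilde U_k\|)}{\sigma_{\min}(\tilde A_k)},
\end{equation}
where $\theta_k$ is the largest principal angle between the row spaces of $A_k$ and $\tilde A_k$. The first inequality is obtained in \cite{fjhm} by extracting singular vectors one after another. The second rests on the generalized $\sin\theta$ theorem of Wedin~\cite{wedin72}, which is quoted there as Theorem~1.

A direct proof of \eqref{e:ajive} is given here. For a loading vector $u$ in the column space of $\tilde A_k$, the observed score $X_k^\top u$ and the true score $A_k^\top u$ differ by $E_k^\top u$. The sine of the angle between them is therefore at most $\|E_k^\top u\|/\|X_k^\top u\|$, and this gives the second inequality. The first comes from applying $M$ to a single joint vector.

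Both ingredients have classical sources. The choice of the joint vector is the easy half of the Courant--Fischer principle \cite[Section~4.2]{hj}. The comparison of scores is the vector form of an identity from the perturbation theory of pseudo-inverses~\cite{wedin73}, and Wedin~\cite{wedin83} advocated deriving subspace bounds from such identities and from angles between lines. Separate bounds for left and right singular subspaces are also known. See Cai and Zhang~\cite{cz} and, closest to the bound used here, Cai and Li \cite[Theorem~2.2]{cl} and Lyu and Wang \cite[Theorems~3.1 and~3.5]{lw}. We claim no priority for these ideas. The contribution is the observation that, in their most elementary form, they already give all of \eqref{e:ajive}.

Later work on this model has mostly pursued other questions. Prothero et al.~\cite{divas} treat partially shared structure, Sergazinov et al.~\cite{stg} study products of projections, Yang and Ma~\cite{ym} derive estimation rates, and Kim and Jung~\cite{kj} construct asymptotic tests for the joint rank. The only proof of \eqref{e:ajive} that we know in the literature is that of \cite{fjhm} and its preliminary version~\cite{fhm}.

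\subsection{Toy example}\label{s:toy}

The argument can be seen with two subjects and one feature per block. For $0<t<1$, let
\[
A_1=A_2=(1,0),\qquad X_1=(1,t),\qquad X_2=(1,-t).
\]
In each block the signal, the noise and the data form a right triangle, so $\sin\theta_k=t/\sqrt{1+t^2}$ is the length of the noise divided by the length of the data. Applying $M$ to the joint vector $(1,0)^\top$ gives $\sigma_{M,1}^2\ge2/(1+t^2)$, which is \eqref{e:ajive}. In larger problems the choice of a loading vector reduces a block to one such triangle, though not necessarily a right one.

Section~\ref{s:approach} gives the model and the precise statements, and Section~\ref{s:perspective} compares the argument with earlier ones. The complete proof of \eqref{e:ajive} consists of the first two proofs in \ref{s:proofs}. That appendix then derives the other mathematical statements of \cite{fjhm}, including Wedin's theorem. Examples are worked out in \ref{s:details}.

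\section{Proposed approach}\label{s:approach}

Matrices are real, $\|\cdot\|$ is the Euclidean norm or the operator norm, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. For nonzero vectors, $\angle(v,w)\in[0,\pi/2]$ is the angle between the lines they span. For a nonzero subspace $S$ with orthogonal projection $P_S$, the smallest angle between $v$ and a line in $S$ is written $\angle(v,S)$. Thus $\cos\angle(v,S)=\|P_Sv\|/\|v\|$.

\subsection{Population model}

For $k\in\{1,\dots,K\}$, let $X_k=A_k+E_k$ be a $d_k\times n$ matrix whose signal $A_k$ has rank $r_k\ge1$. Nothing is assumed about the noise $E_k$. The \emph{joint score space} and the joint rank are
\[
\mathcal J=\bigcap_{k=1}^K\row(A_k),\qquad r_J=\dim\mathcal J.
\]
The following statement, Lemma~1 of \cite{fjhm}, says that this is the joint space of the AJIVE model. It is not used in the proof of \eqref{e:ajive}.

\begin{lemma}\label{l:model}
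There is exactly one family of decompositions $A_k=J_k+I_k$ such that
\begin{itemize}
\item[(i)] all $J_k$ have the same row space $L$, and $L\subset\row(A_k)$ for every $k$;
\item[(ii)] $\row(I_k)\perp L$ for every $k$;
\item[(iii)] $\bigcap_k\row(I_k)=\{0\}$.
\end{itemize}
For this family, $L=\mathcal J$.
\end{lemma}

\subsection{Step 1: Signal space pairing}

This step concerns one block, so the index $k$ is dropped. Let $\tilde A=\tilde U\tilde\Sigma\tilde V^\top$ be a rank $\tilde r$ truncated SVD of $X$, with $1\le\tilde r\le\operatorname{rank}X$, and let $\sigma_{\min}(\tilde A)>0$ be the smallest diagonal entry of $\tilde\Sigma$. The rank is \emph{under-specified} if $\tilde r<r$ and \emph{over-specified} if $\tilde r>r$.

\paragraph{Largest principal angle}
Let the columns of $V$ be an orthonormal basis of $\row(A)$. By definition, $\cos\theta$ is the smallest of the $r\wedge\tilde r$ singular values of $\tilde V^\top V$. It is the minimum over unit vectors $a$ of $\|\tilde V^\top Va\|$ if $r\le\tilde r$, and of $\|V^\top\tilde Va\|$ if $\tilde r\le r$. In words, $\theta$ is the largest angle that a vector of the lower dimensional space makes with the other space. For equal dimensions either space may be used.

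\paragraph{Relative noise level}
We measure the noise against the data along the estimated loadings, by
\begin{equation}\label{e:eta}
\eta=\max_{0\ne u\in\col(\tilde A)}\frac{\|E^\top u\|}{\|X^\top u\|}.
\end{equation}

\begin{lemma}\label{l:pair}
For all ranks $r$ and $\tilde r$, we have $\sin\theta\le\eta\le\varepsilon$. If $\eta<1$, then
\[
X^\top u\ \longmapsto\ A^\top u,\qquad u\in\col(\tilde A),
\]
is a linear injection of $\row(\tilde A)$ into $\row(A)$ that turns no vector by more than $\arcsin\eta$.
\end{lemma}

See \ref{s:proofs} for the proof. Since no such injection exists when $\tilde r>r$, an over-specified rank always gives $\varepsilon\ge1$. Such a block contributes $1-(\varepsilon\wedge1)^2=0$ to the last bound in \eqref{e:ajive}.

\subsection{Step 2: Score space segmentation}

Truncation at an under-specified rank can discard joint signal, and \eqref{e:ajive} concerns only the joint components that survive it. The proof in \cite{fjhm} expresses this by supposing that every $\tilde A_k$ contains a perturbed copy of the joint space. What it takes from that supposition is the inequality $\|\tilde V_k^\top v\|\ge\cos\theta_k$ for unit joint vectors $v$, i.e.,
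\begin{equation}\label{e:retained}
\angle\{v,\row(\tilde A_k)\}\le\theta_k .
\end{equation}
If $\tilde r_k\ge r_k$, this holds for every nonzero $v\in\mathcal J$ by the definition of $\theta_k$. We call a subspace $L\subset\mathcal J$ \emph{retained} if its nonzero vectors also satisfy \eqref{e:retained} in the under-specified blocks, if there are any. Some condition of this kind is necessary even without noise (\ref{s:details}). Corollary~\ref{c:under} below says how much of $\mathcal J$ is always retained.

\subsubsection{Two-block case}

For two blocks, \eqref{e:retained} can be combined with the triangle inequality for angles.

\begin{lemma}\label{l:two}
Let $K=2$ and $\theta_1,\theta_2<\pi/2$. Let $L\ne\{0\}$ be retained, and let $\phi$ be the largest principal angle between the orthogonal projections of $L$ onto $\row(\tilde A_1)$ and $\row(\tilde A_2)$. Then $\phi\le\theta_1+\theta_2$.
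\end{lemma}

When $\theta_1+\theta_2\le\pi/2$ this gives $\sin\phi\le\sin(\theta_1+\theta_2)$, which is Lemma~2 of \cite{fjhm}. The restriction on the sum is not stated there, but the sine form can fail without it (\ref{s:details}).

\subsubsection{Multi-block case}

Let $M=[\tilde V_1,\dots,\tilde V_K]^\top$, and let $\sigma_{M,1}^2\ge\dots\ge\sigma_{M,n}^2$ be the eigenvalues of $M^\top M$. The main result is \eqref{e:ajive} with an additional intermediate bound.

\begin{theorem}\label{t:main}
For any initial ranks, any retained subspace $L$ and all $1\le i\le\dim L$,
\begin{equation}\label{e:main}
\sigma_{M,i}^2\ \ge\ K-\sum_{k=1}^K\sin^2\theta_k\ \ge\ K-\sum_{k=1}^K(\eta_k\wedge1)^2\ \ge\ K-\sum_{k=1}^K(\varepsilon_k\wedge1)^2 .
\end{equation}
In particular, if no rank is under-specified, then \eqref{e:main} holds for all $1\le i\le r_J$.
\end{theorem}

See \ref{s:proofs} for the proof. All three inequalities are equalities in the toy example. The term $\|E_k\tilde V_k\|$ plays no part in $\eta_k$, and the ratio $\eta_k/\varepsilon_k$ can be arbitrarily small.

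\begin{corollary}[Bound for arbitrary ranks]\label{c:under}
Let $R_k$ be the orthogonal projection of $\row(\tilde A_k)$ onto $\row(A_k)$. A subspace of $\mathcal J$ that lies in $R_k$ for each under-specified block is retained. With no assumption at all, \eqref{e:main} holds for
\[
1\le i\le r_J-\sum_{k=1}^K(r_k-\tilde r_k)_+ .
\]
\end{corollary}

\section{Perturbation perspective}\label{s:perspective}

This section describes what the proof saves relative to the other routes to \eqref{e:ajive}.

\subsection{Generalized $\sin\theta$ theorem}

The second inequality of \eqref{e:ajive} is obtained in \cite{fjhm} from the following result.

\begin{theorem}[Wedin \cite{wedin72}]\label{t:wedin}
Let $\tilde r\le r$ and write $A=B+C$, where $B$ is a rank $\tilde r$ truncated SVD of $A$. Suppose that $\|C\|\le\alpha$ and $\sigma_{\min}(\tilde A)\ge\alpha+\delta$ with $\delta>0$. Then
\[
\|P_{\row(B)}-P_{\row(\tilde A)}\|\le\frac{\max(\|E\tilde V\|,\|E^\top\tilde U\|)}{\delta}\wedge1 .
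\]
\end{theorem}

The remainder $C$ makes the error in the row space depend on the error in the column space, and conversely. One therefore proves two inequalities and solves them together, which is where the maximum comes from. But $\theta_k$ is an angle to the \emph{whole} signal space, so in \eqref{e:ajive} there is no remainder and nothing to solve. The proof of Theorem~\ref{t:wedin} in \ref{s:proofs} shows the extra work explicitly: it consists of Lemma~\ref{l:pair}, Wedin's coupling argument, and a conversion from angles to projections.

The three rank-dependent bounds in Corollaries~1--3 of \cite{fjhm}, read as bounds on the sine of the largest principal angle, need only Lemma~\ref{l:pair}. The first is the case $\tilde r=r$. The second is the lemma for the signal $B$ and the noise $C+E$. For the third, take the signal $A+E_0$ and the noise $E-E_0$, where the matrix $E_0$ of \cite{fjhm} has rank at most $\tilde r-r$ and satisfies $A^\top E_0=0$. If the bound is below $1$, the injection maps onto $\row(A+E_0)$, since that space has dimension at most $\tilde r$. It contains $\row(A)$ because $A^\top(A+E_0)=A^\top A$.

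\subsection{One-sided bounds}

For a correctly specified rank, Wedin's theorem could be replaced by the one-sided bounds of \cite{cl,lw}. With $V_\perp$ an orthonormal basis of $\row(A)^\perp$, the mechanism behind them is
\[
V_\perp^\top\tilde V=V_\perp^\top E^\top\tilde U\tilde\Sigma^{-1},
\qquad \sin\theta=\|V_\perp^\top\tilde V\| .
\]
This is the shortest alternative we know. It is a close relative of Lemma~\ref{l:pair}, since $\eta=\|E^\top\tilde U\tilde\Sigma^{-1}\|$, so the saving over it is smaller. The cited bounds are stated for subspaces of equal dimension, under a small noise or gap condition. Working with one vector at a time removes the complementary basis and the matrix identities, and one argument handles all ranks and all noise levels.

\subsection{Sequential optimization}

The first inequality of \eqref{e:ajive} is proved in \cite{fjhm} by induction on $i$. At each stage one must argue that a further perturbed joint direction remains in every block after the previous optima are removed. In the Courant--Fischer argument the estimated spaces are left untouched, and the induction is replaced by the fact that $i-1$ homogeneous linear equations have a nonzero solution in a space of dimension at least~$i$.

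\appendix

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:pair}]
For $u=\tilde Ua$ we have $X^\top u=\tilde V\tilde\Sigma a$. Hence $X^\top$ maps $\col(\tilde A)$ bijectively onto $\row(\tilde A)$, and
\[
\|E^\top u\|\le\|E^\top\tilde U\|\,\|a\|\le\varepsilon\,\sigma_{\min}(\tilde A)\,\|a\|\le\varepsilon\,\|X^\top u\|,
\]
so $\eta\le\varepsilon$. If $\eta\ge1$ we are done. Otherwise take $u\ne0$, and put $w=X^\top u$ and $v=A^\top u$. Then $\|w-v\|\le\eta\|w\|<\|w\|$, so $v\ne0$ and
\[
\sin\angle(v,w)=\frac{\dist(w,\mathbb Rv)}{\|w\|}\le\frac{\|w-v\|}{\|w\|}\le\eta .
\]
Thus $w\mapsto v$ is injective, which gives $\tilde r\le r$, and every nonzero $w\in\row(\tilde A)$ is within $\arcsin\eta$ of $\row(A)$. Therefore $\sin\theta\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\dim L\ge i$, some unit vector $v\in L$ is orthogonal to the first $i-1$ vectors of an ordered orthonormal eigenbasis of $M^\top M$. It is a combination of eigenvectors with eigenvalues at most $\sigma_{M,i}^2$, so by \eqref{e:retained},
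\[
\sigma_{M,i}^2\ \ge\ \|Mv\|^2=\sum_{k=1}^K\|\tilde V_k^\top v\|^2\ \ge\ \sum_{k=1}^K\cos^2\theta_k=K-\sum_{k=1}^K\sin^2\theta_k .
\]
Lemma~\ref{l:pair} gives $\sin\theta_k\le\eta_k\wedge1\le\varepsilon_k\wedge1$, and \eqref{e:main} follows.
\end{proof}

This completes the proof of the main result. The remaining proofs concern the companion statements.

\begin{proof}[Proof of Corollary~\ref{c:under}]
Fix an under-specified block and put $P=P_{\row(A_k)}$. If $v=Pw\ne0$ with $w\in\row(\tilde A_k)$, then
\[
\angle\{v,\row(\tilde A_k)\}\le\angle(v,w)=\angle\{w,\row(A_k)\}\le\theta_k .
\]
So \eqref{e:retained} holds on $R_k$, which is the first claim. If $\theta_k=\pi/2$, then \eqref{e:retained} holds for every $v$. If $\theta_k<\pi/2$, then $P$ is injective on $\row(\tilde A_k)$, so $R_k$ has codimension $r_k-\tilde r_k$ in $\row(A_k)\supset\mathcal J$. Intersecting $\mathcal J$ with the spaces $R_k$ of this second kind gives a retained subspace and lowers the dimension by at most $\sum_k(r_k-\tilde r_k)_+$. Now apply Theorem~\ref{t:main}.
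\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:model}]
Conditions (i) and (ii) give $L\subset\mathcal J$, $J_kP_L=J_k$ and $I_kP_L=0$. They therefore force $J_k=A_kP_L$ and $I_k=A_k(I-P_L)$. Conversely, for any subspace $L\subset\mathcal J$ these two matrices have row spaces $L$ and $\row(A_k)\cap L^\perp$, so they satisfy (i) and (ii). The intersection in (iii) is then $\mathcal J\cap L^\perp$, which is zero exactly when $L=\mathcal J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:two}]
Put $P_k=P_{\row(\tilde A_k)}$. By \eqref{e:retained} and $\theta_k<\pi/2$, each $P_k$ is injective on $L$, so $P_1L$ and $P_2L$ have the same dimension. A nonzero vector of $P_1L$ has the form $P_1v$ with $v\in L$. By the triangle inequality for angles between lines,
\[
\angle(P_1v,P_2L)\le\angle(P_1v,P_2v)\le\angle(P_1v,v)+\angle(v,P_2v)\le\theta_1+\theta_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wedin}]
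Put $e=\max(\|E\tilde V\|,\|E^\top\tilde U\|)$. Let $\eta$ be the quantity \eqref{e:eta} for the signal $B$ and the noise $C+E$, and let $\eta'$ be the same quantity for the transposed matrices. Any $u\in\col(\tilde A)$ equals $Xy$ for some $y\in\row(\tilde A)$, and then $\|u-By\|\le\eta'\|u\|$. Since $C^\top B=0$,
\[
\|(C+E)^\top u\|\le\|C^\top(u-By)\|+\|E^\top u\|\le(\alpha\eta'+e)\|u\| .
\]
As $\|X^\top u\|\ge(\alpha+\delta)\|u\|$, we obtain $(\alpha+\delta)\eta\le\alpha\eta'+e$. Transposing and using $CB^\top=0$ gives $(\alpha+\delta)\eta'\le\alpha\eta+e$. Hence $\max(\eta,\eta')\le e/\delta$.

Let $s=(e/\delta)\wedge1$, $P=P_{\row(B)}$ and $Q=P_{\row(\tilde A)}$. The two spaces have equal dimension, so Lemma~\ref{l:pair} bounds both $\|(I-P)Q\|$ and $\|(I-Q)P\|=\|P(I-Q)\|$ by $s$. The two terms of $(P-Q)x=P(I-Q)x-(I-P)Qx$ are orthogonal, and so
\[
\|(P-Q)x\|^2\le s^2\|(I-Q)x\|^2+s^2\|Qx\|^2=s^2\|x\|^2 .\qedhere
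\]
\end{proof}

\section{Details of the examples}\label{s:details}

All initial ranks in this section equal $1$, and $0<t<1$.

\paragraph{Equality}
In the example of Section~\ref{s:toy}, $\sigma_{\min}(\tilde A_k)=\sqrt{1+t^2}$, $\|E_k^\top\tilde U_k\|=t$ and $\|E_k\tilde V_k\|=t^2/\sqrt{1+t^2}$. Hence $\sin\theta_k=\eta_k=\varepsilon_k=t/\sqrt{1+t^2}$. Also $M^\top M=2\diag(1,t^2)/(1+t^2)$, so all four members of \eqref{e:main} equal $2/(1+t^2)$ for $i=1$.

\paragraph{Gain from the relative noise level}
Take
\[
A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\t&0\end{bmatrix}.
\]
Then $\tilde U=(1,t)^\top/\sqrt{1+t^2}$ and $\tilde V=(1,0)^\top$. It follows that $\varepsilon=t/\sqrt{1+t^2}$ and $\eta=\varepsilon^2$, so $\eta/\varepsilon\to0$ as $t\to0$.

\paragraph{Discarded joint signal}
Take $X_1=A_1=\diag(2,1)$ and $X_2=A_2=\diag(1,2)$. Then $r_J=2$ and $\theta_k=\varepsilon_k=0$, but $M^\top M=I$, so no singular value reaches the bound $\sigma_{M,i}^2\ge2$. Thus \eqref{e:ajive} cannot hold for all $i\le r_J$ when ranks are under-specified. The count $2-1-1=0$ in Corollary~\ref{c:under} is exact here.

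\paragraph{Large angles}
Take $A_1=A_2=(1,0,0)$, $X_1=(1,\sqrt3,0)/4$ and $X_2=(1,0,\sqrt3)/4$. Then $\theta_1=\theta_2=\pi/3$ and $\cos\phi=1/4$, so $\sin\phi=\sqrt{15}/4>\sqrt3/2=\sin(\theta_1+\theta_2)$.

\begin{thebibliography}{99}

\bibitem{cz} T.T. Cai, A. Zhang, Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics, Ann. Statist. 46 (2018) 60--89.

\bibitem{cl} Y. Cai, P. Li, Identification of matrix joint block diagonalization, arXiv:2011.01111 (2020).

\bibitem{fhm} Q. Feng, J. Hannig, J.S. Marron, Non-iterative joint and individual variation explained, arXiv:1512.04060 (2015).

\bibitem{fjhm} Q. Feng, M. Jiang, J. Hannig, J.S. Marron, Angle-based joint and individual variation explained, J. Multivariate Anal. 166 (2018) 241--265; arXiv:1704.02060.

\bibitem{hj} R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, 2013.

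\bibitem{kj} K. Kim, S. Jung, Testing and segmentation of joint and individual components in integrative multi-source factor models, arXiv:2610.01313 (2026).

\bibitem{lock} E.F. Lock, K.A. Hoadley, J.S. Marron, A.B. Nobel, Joint and individual variation explained (JIVE) for integrated analysis of multiple data types, Ann. Appl. Stat. 7 (2013) 523--542.

\bibitem{lw} H. Lyu, R. Wang, An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications, arXiv:2011.07669 (2020).

\bibitem{divas} J. Prothero, M. Jiang, J. Hannig, Q. Tran-Dinh, A. Ackerman, J.S. Marron, Data integration via analysis of subspaces (DIVAS), arXiv:2212.00703 (2022).

\bibitem{stg} R. Sergazinov, A. Taeb, I. Gaynanova, A spectral method for multi-view subspace learning using the product of projections, arXiv:2410.19125 (2024).

\bibitem{wedin72} P.-\AA. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972) 99--111.

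\bibitem{wedin73} P.-\AA. Wedin, Perturbation theory for pseudo-inverses, BIT 13 (1973) 217--232.

\bibitem{wedin83} P.-\AA. Wedin, On angles between subspaces of a finite dimensional inner product space, in: Matrix Pencils, Lecture Notes in Math. 973, Springer, 1983, pp.~263--285.

\bibitem{ym} Y. Yang, C. Ma, Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices, arXiv:2501.09336 (2025).

\end{thebibliography}

\end{document}
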